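\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{Informal and Privatized Transit:\\ A Covering Proof of the Price of Anarchy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the informal transit model of Jalota and Tsao, fares are fixed, drivers select the most profitable routes, and riders decide whether and when to queue for a minibus. Their main result is that the price of anarchy for cumulative driver profit equals $2$, and that the ratio of optimal to equilibrium rider throughput has the tight bound $1+p_{\max}/p_{\min}$ when per-rider profits range from $p_{\min}>0$ to $p_{\max}$. Their proof solves the riders' bottleneck equilibrium, computes the resulting demand function, and establishes two monotonicity properties of it.

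We give a proof without these steps. A rider can benefit from a change in driver supply only by traveling at a time when the minibuses were previously running at capacity. Counting the seats at those times gives one inequality per route, and both bounds are weighted sums of that inequality. The same count recovers the social welfare bound of Jalota and Tsao when per-rider profits are positive.
\end{abstract}

\section{Introduction}

Where minibuses are privately operated, the service on a route is the outcome of many separate decisions. Drivers go where earnings are highest, and their earnings depend on how many riders are willing to wait for a seat. \citet{JT26} model this interaction by placing a Vickrey bottleneck on each route, with a capacity proportional to the mass of drivers who choose it. They prove that every equilibrium earns at least half of the optimal cumulative driver profit. If per-rider profits are positive, it also serves at least a $1/(1+p_{\max}/p_{\min})$ fraction of the optimal number of riders. Neither fraction can be improved.

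Most of the work in their proof concerns riders. They start from the description of the bottleneck equilibrium by \citet{GD12}, compute the length of the service period in each regime, and obtain a piecewise quadratic demand function. From this formula they show that demand is non-decreasing and that per-driver profit is non-increasing in driver supply. Finally, they divide the routes according to whether the optimum adds or removes drivers, and apply one monotonicity property to each group. Yet the resulting bounds contain no parameter of the queue. This suggests a question: \emph{can the losses from selfish route choice be bounded without solving for the behavior of riders?}

\textbf{Our Contributions:} We show that they can. Let $\Lambda^M(x)$ be the mass of riders that $x$ drivers serve on a route. In Section~\ref{subsec:cover}, we prove the \emph{covering inequality}
\[
\Lambda^M(y)\le \Lambda^M(x)+\frac{y}{x}\,\Lambda^M(x)\qquad (x>0,\ y\ge0)
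\]
directly from the definition of a rider equilibrium. Anyone served at supply $y$ is either served at supply $x$ as well, or travels at a time when all seats are taken at supply $x$. The first group has mass at most $\Lambda^M(x)$. The second fits into $y/x$ times as many seats as supply $x$ fills. The argument needs no waiting time profile, demand formula, monotonicity property, or comparison of $x$ with $y$.

Sections~\ref{subsec:profit} and~\ref{subsec:throughput} sum this inequality over routes and recall the example that shows tightness. This proves Theorems~1 and~2 and Propositions~2 and~3 of \citet{JT26} in full. Those results are formally stated for the closed-form demand functions, so we also verify the covering inequality for that formula, by covering part of a square with two rectangles. Either verification suffices for its own description of demand, and we never use the fact that the two descriptions agree.

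The appendix applies the same count to total social welfare and, assuming that rider equilibria with a specified tie rule exist, to heterogeneous riders. We do not revisit the cross-subsidy and fare optimization results of \citet{JT26}.

\section{Related Literature}

The model and the bounds are due to \citet{JT26}, whose proof is the only earlier one we know for this model. Factor-two guarantees have a longer history, including valid utility games \citep{Vetta02} and distributed welfare games \citep{MW13}. For a continuum of identical players, \citet{CD20} obtain the factor two through a potential function and the concavity of the value of a linear program, and \citet{LDC25} obtain it for undiscounted rewards under a rate-monotonicity assumption. In both papers it is the reward-seeking players who wait, and no second population chooses when to travel. To apply a monotonicity-based result to transit, one must first establish its hypothesis for the riders' equilibrium. That is the step our argument replaces.

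The counting idea is borrowed from the classical proof that a maximal matching has at least half the size of a maximum one (see, e.g., \citealp{KH78}): the matched vertices touch every edge. Here, served riders and fully used times play the role of matched vertices. Summing a per-resource inequality against the equilibrium condition is also standard \citep{CSS08,Roughgarden15}. Our contribution is the observation that a bottleneck equilibrium supplies such a cover, and that the cover remains valid at every other capacity.

The rider model goes back to \citet{Vickrey69}, and \citet{GD12} analyze it with an outside option. We write its equilibrium conditions in terms of the time of leaving the bottleneck, as in \citet[Section~4.1]{AWIH20}. We use only definitions from this literature.

\section{Model}

This section recalls the fixed-fare model of \citet{JT26}: the environment (Section~\ref{subsec:prelim}), rider demand (Section~\ref{subsec:demand}), and driver equilibria and objectives (Section~\ref{subsec:drivers}).

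\subsection{Preliminaries}\label{subsec:prelim}

A mass $D>0$ of drivers is divided among $n$ routes, so the set of allocations is $\Omega=\{\x\in\mathbb{R}^n_{\ge0}:\sum_i x_i=D\}$. A minibus holds $F>0$ riders. Route $i$ has a travel time $l_i>0$, a fare $\bar p_i>0$, an operating cost $c_i>0$ per trip, and a per-rider profit $p_i=\bar p_i-c_i/F\ge0$. With $x$ drivers, its service rate is $\mu_i(x)=xF/(2l_i)$.

Route $i$ has a mass $\Lambda_i>0$ of riders, whose desired arrival times are uniform on an interval $[t_1,t_2]$ of length $\Delta>0$. Riders with the same desired time may act differently. A rider with desired time $t^*$ either takes an outside option at cost $c_i^O$, or arrives by minibus at a time $t$ of her choice at cost
\begin{equation}\label{eq:cost}
\bar p_i+\eta_T l_i+w(t)+\eta_E(t^*-t)_+ +\eta_L(t-t^*)_+ .
\end{equation}
Here $w(t)\ge0$ is the wait associated with arriving at $t$, $\eta_T$ is the value of travel time, and $\eta_E\in(0,1)$ and $\eta_L>0$ penalize earliness and lateness. The advantage of an undelayed trip, $S_i=c_i^O-\bar p_i-\eta_Tl_i$, is non-negative.

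We omit the index $i$ when the route is fixed. All sets and choices are measurable, rates are understood almost everywhere, and $|B|$ is the Lebesgue measure of a set of times $B$.

\subsection{Minibus Rider Demand Function}\label{subsec:demand}

\begin{definition}[Rider Equilibrium]\label{def:rider}
A rider equilibrium at supply $x>0$ consists of waiting times $w$, a choice for each rider, and a set $B$ of \emph{busy times}, such that:
\begin{itemize}
\item[(i)] minibus riders arrive at rate at most $\mu(x)$, the rate equals $\mu(x)$ on $B$, and $w=0$ outside $B$;
\item[(ii)] every rider takes a cheapest option;
\item[(iii)] no rider takes the outside option if arriving by minibus at some $t\notin B$ costs her the same.
\end{itemize}
\end{definition}

With $B=\{t:w(t)>0\}$, conditions (i) and (ii) are the usual bottleneck conditions. The tie rule (iii) excludes no equilibrium used by \citet{JT26}, as we now check.

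Suppose $S>0$. For each rider who takes the outside option, (ii) forces $w>0$ on the open interval $(t^*-S/\eta_E,\,t^*+S/\eta_L)$, and she can have a tie without waiting only at its endpoints. A time that violates (iii) is therefore an endpoint of a component of the union of these open intervals. There are countably many such times, so adding them to $B$ ensures (iii) and preserves (i).

If $S=0$, no rider accepts any delay, and \citet{JT26} select the equilibrium with the most minibus riders. These riders arrive on time at rate $\min\{\mu(x),\Lambda/\Delta\}$. Then (iii) holds with $B=[t_1,t_2]$ if $\mu(x)<\Lambda/\Delta$. Otherwise everyone rides, and it holds with $B=\emptyset$.

\medskip
\citet{JT26} describe the demand function $\Lambda^M$ of a route in two ways, and we allow either.

\textbf{(Q) Demand Under Rider Queuing:} Select a rider equilibrium at each supply $x>0$, and let $\Lambda^M(x)$ be its mass of minibus riders. At supply zero, nobody rides.

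\textbf{(C) Closed-Form Demand:} With $a=\frac{F\Delta}{2l\Lambda}$ and $b=\frac{FS}{2l\Lambda}\bigl(\frac1{\eta_E}+\frac1{\eta_L}\bigr)$, let
\begin{equation}\label{eq:closed}
\Lambda^M(x)=
\begin{cases}
\Lambda\,(ax+bx-abx^2), & \text{if } ax<1 \text{ and } bx<1,\\
\Lambda, & \text{otherwise.}
\end{cases}
\end{equation}
This is their Equation~(3) with the constants abbreviated, and it defines their class $\mathcal L_V$.

\subsection{Driver Payoffs and Price of Anarchy}\label{subsec:drivers}

Let $r_i(x)=\Lambda_i^M(x)/x$ be the number of riders per driver, and let $r_i(0)=\lim_{x\to0^+}r_i(x)$. Proposition~\ref{prop:cover} shows that this limit exists. A driver on route $i$ earns $\pi_i(x_i)=p_ir_i(x_i)$. The cumulative driver profit and the rider throughput of an allocation are
\[
P(\x)=\sum_i p_i\Lambda_i^M(x_i)=\sum_i x_i\pi_i(x_i),\qquad R(\x)=\sum_i\Lambda_i^M(x_i).
\]

\begin{definition}[Equilibrium Driver Allocation]
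An allocation $\x\in\Omega$ is an equilibrium if $\pi_i(x_i)=\max_j\pi_j(x_j)$ whenever $x_i>0$.
\end{definition}

In particular, every equilibrium $\x$ and every $\y\in\Omega$ satisfy
\begin{equation}\label{eq:wardrop}
\sum_i y_i\pi_i(x_i)\le D\max_j\pi_j(x_j)=P(\x).
\end{equation}
The profit price of anarchy, P-PoA, is the supremum of $P(\y)/P(\x)$ over instances, allocations $\y$, and equilibria $\x$, with $0/0$ read as one.

\section{Price of Anarchy Bounds}

We first prove the covering inequality on a single route (Section~\ref{subsec:cover}). We then sum it with weights $p_i$ to bound profit (Section~\ref{subsec:profit}) and with unit weights to bound throughput (Section~\ref{subsec:throughput}).

\subsection{A Covering Inequality for Minibus Demand}\label{subsec:cover}

Under (Q), say that a rider \emph{gains} from changing the supply from $x$ to $y$ if she rides the minibus at $y$, and at $x$ she either does not ride or incurs a strictly higher cost.

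\begin{proposition}[Covering Inequality]\label{prop:cover}
On a route with demand (Q) or (C), the limit $r(0)$ exists and is finite, and
\begin{equation}\label{eq:cover}
\Lambda^M(y)\le\Lambda^M(x)+y\,r(x)\qquad\text{for all } x,y\ge0 .
\end{equation}
Under (Q), moreover, the riders who gain from changing $x$ to $y$ have mass at most $y\,r(x)$.
\end{proposition}

\begin{proof}[Proof for (Q)]
The case $y=0$ is trivial. Let $x,y>0$, and let $B$ be the set of busy times at supply $x$. Consider a rider who, at supply $y$, arrives by minibus at a time $t\notin B$. At supply $x$ she could arrive at $t$ without waiting. This would cost at most what she incurs at $y$, which is at most $c^O$. By (ii) and (iii), she rides at $x$ as well, at no higher cost.

Hence every rider who gains arrives during $B$ at supply $y$. By (i), these riders have mass at most
\[
\mu(y)\,|B|=\frac yx\,\mu(x)\,|B|\le\frac yx\,\Lambda^M(x)=y\,r(x).
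\]
All other riders served at $y$ are served at $x$, which gives \eqref{eq:cover}.

It remains to treat $x=0$. All minibus arrivals lie in $[t_1-S/\eta_E,\,t_2+S/\eta_L]$ by (ii), so $r$ is bounded by (i). The inequality just proved reads $r(y)\le(1+x/y)\,r(x)$, and hence $\sup_{y>0}r(y)\le\liminf_{x\to0^+}r(x)$. Thus $r(0)$ exists and equals this supremum. Then $\Lambda^M(y)\le y\,r(0)$, which gives both claims at $x=0$.
\end{proof}

\begin{proof}[Proof for (C)]
Here $r(0)=\Lambda(a+b)$, and $\Lambda^M(x)/\Lambda$ is the area of the union of two strips,
\[
L(x)=\{(u,v)\in[0,1]^2: u\le ax \text{ or } v\le bx\}.
\]
If $L(x)$ is the whole square, \eqref{eq:cover} is immediate. Otherwise, $L(y)\setminus L(x)$ is covered by the rectangles $[0,ay]\times[bx,1]$ and $[0,1]\times[0,by]$. Their areas sum to $y(a+b-abx)=y\,r(x)/\Lambda$.
\end{proof}

\subsection{Price of Anarchy for Cumulative Driver Profit}\label{subsec:profit}

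The next two statements, which are Theorem~1 and Proposition~2 of \citet{JT26}, show that $\text{P-PoA}=2$.

\begin{theorem}[Upper Bound for Cumulative Driver Profit]\label{thm:profit}
In any instance with demand (Q) or (C), every equilibrium $\x$ and every $\y\in\Omega$ satisfy $P(\y)\le2P(\x)$.
\end{theorem}

\begin{proposition}[Tightness of the Profit Bound]\label{prop:tight-profit}
For either description of demand and every $\varepsilon>0$, some instance has an equilibrium $\x$ and an allocation $\y$ with $P(\y)/P(\x)>2-\varepsilon$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:profit}]
Multiply \eqref{eq:cover} by $p_i$, sum over routes, and apply \eqref{eq:wardrop}:
\[
P(\y)\le P(\x)+\sum_i y_i\pi_i(x_i)\le 2P(\x).\qedhere
\]
\end{proof}

For tightness we use a normalization of the two-route example of \citet{JT26}. An example of the same form appears in \citet[Proposition~2]{CD20}.

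\begin{proof}[Proof of Proposition~\ref{prop:tight-profit}]
Fix $p_1,p_2>0$ and $\delta\in(0,1)$. Take $D=\Delta=1$, $F=2$, and $(l_1,l_2)=(\delta p_1,p_2)$. For $i=1,2$, set $\Lambda_i=1/p_i$, $c_i=2$ and $\bar p_i=p_i+1$, and choose $c_i^O$ so that $S_i=0$. Both (C) and the rider equilibrium described for $S=0$ give $\Lambda_i^M(x)=\min\{\mu_i(x)\Delta,\Lambda_i\}$, that is,
\[
p_1\Lambda_1^M(x)=\min\{x/\delta,1\},\qquad p_2\Lambda_2^M(x)=\min\{x,1\}.
\]
Since $\pi_1(1)=1=\pi_2(0)$, the allocation $\x=(1,0)$ is an equilibrium, and $P(\x)=1$. The allocation $\y=(\delta,1-\delta)$ has $P(\y)=2-\delta$. Take $\delta<\varepsilon$.
\end{proof}

\subsection{Price of Anarchy for Rider Throughput}\label{subsec:throughput}

Write $p_{\min}$ and $p_{\max}$ for the smallest and largest per-rider profits of an instance. The same inequality and the same example give Theorem~2 and Proposition~3 of \citet{JT26}.

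\begin{theorem}[Upper Bound for Rider Throughput]\label{thm:throughput}
In any instance with demand (Q) or (C) and $p_{\min}>0$, every equilibrium $\x$ and every $\y\in\Omega$ satisfy $R(\y)\le\bigl(1+\frac{p_{\max}}{p_{\min}}\bigr)R(\x)$.
\end{theorem}

\begin{proposition}[Tightness of the Throughput Bound]\label{prop:tight-throughput}
For either description of demand, all $0<p_{\min}\le p_{\max}$, and every $\varepsilon>0$, some instance with these extreme per-rider profits has an equilibrium $\x$ and an allocation $\y$ with $R(\y)/R(\x)>1+\frac{p_{\max}}{p_{\min}}-\varepsilon$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:throughput}]
We have
\[
R(\y)\stackrel{(a)}{\le}R(\x)+\sum_i\frac{y_i\pi_i(x_i)}{p_i}
\stackrel{(b)}{\le}R(\x)+\frac{P(\x)}{p_{\min}}
\stackrel{(c)}{\le}\Bigl(1+\frac{p_{\max}}{p_{\min}}\Bigr)R(\x),
\]
where (a) sums \eqref{eq:cover} over routes, (b) uses \eqref{eq:wardrop}, and (c) uses $P(\x)\le p_{\max}R(\x)$.
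\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight-throughput}]
In the example above, take $p_1=p_{\max}$ and $p_2=p_{\min}$. Then $R(\x)=1/p_1$ and $R(\y)=1/p_1+(1-\delta)/p_2$. The ratio is $1+(1-\delta)p_{\max}/p_{\min}$, and $\delta$ may be arbitrarily small.
\end{proof}

\section{Conclusion and Future Work}

The price of anarchy bounds for informal transit rest on two facts about a route: its capacity is proportional to its driver supply, and no rider is left behind while a seat she would accept goes unused. The closed-form demand function remains useful for computing subsidies and fares, but the bounds do not depend on it. One direction for further work is to let riders choose among several routes. A rider who switches routes then changes the profit she generates, so the count would have to weigh riders differently at the two allocations.

\begin{thebibliography}{99}

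\bibitem[Akamatsu et~al.(2020)]{AWIH20}
T.~Akamatsu, K.~Wada, T.~Iryo, and S.~Hayashi.
A new look at departure time choice equilibrium models with heterogeneous users.
arXiv:2009.11037, 2020.

\bibitem[Correa et~al.(2008)]{CSS08}
J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses.
A geometric approach to the price of anarchy in nonatomic congestion games.
\emph{Games and Economic Behavior}, 64(2):457--469, 2008.

\bibitem[Courcoubetis and Dimakis(2020)]{CD20}
C.~Courcoubetis and A.~Dimakis.
Closed non-atomic resource allocation games.
arXiv:2007.08318, 2020.

\bibitem[Gonzales and Daganzo(2012)]{GD12}
E.~J. Gonzales and C.~F. Daganzo.
Morning commute with competing modes and distributed demand: User equilibrium, system optimum, and pricing.
\emph{Transportation Research Part B}, 46(10):1519--1534, 2012.

\bibitem[Jalota and Tsao(2026)]{JT26}
D.~Jalota and M.~Tsao.
Informal and privatized transit: Incentives, efficiency and coordination.
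arXiv:2602.10456, 2026. Numbering refers to the version of November 30, 2026.

\bibitem[Korte and Hausmann(1978)]{KH78}
B.~Korte and D.~Hausmann.
An analysis of the greedy heuristic for independence systems.
\emph{Annals of Discrete Mathematics}, 2:65--74, 1978.

\bibitem[Li et~al.(2025)]{LDC25}
Y.~Li, A.~Dimakis, and C.~A. Courcoubetis.
On the effect of time preferences on the price of anarchy.
arXiv:2504.20774, 2025.

\bibitem[Marden and Wierman(2013)]{MW13}
J.~R. Marden and A.~Wierman.
Distributed welfare games.
\emph{Operations Research}, 61(1):155--168, 2013.

\bibitem[Roughgarden(2015)]{Roughgarden15}
T.~Roughgarden.
Intrinsic robustness of the price of anarchy.
\emph{Journal of the ACM}, 62(5), Article 32, 2015.

\bibitem[Vetta(2002)]{Vetta02}
A.~Vetta.
Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions.
In \emph{Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science}, pages 416--425, 2002.

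\bibitem[Vickrey(1969)]{Vickrey69}
W.~S. Vickrey.
Congestion theory and transport investment.
\emph{American Economic Review}, 59(2):251--260, 1969.

\end{thebibliography}

\appendix

\section{Additional Theoretical Results}

This appendix records two further consequences of the count in Proposition~\ref{prop:cover}. The main text uses neither.

\subsection{Extension to Total Social Welfare}

Under (Q), let a minibus rider on route $i$ contribute $p_i$ plus her cost saving relative to $c_i^O$, and let every other rider contribute zero. The total social welfare $W(\x)$ is the integral of these contributions over all riders. \citet[Appendix~D.1]{JT26} prove the following bound by computing the riders' total saving in three regimes. The covering argument makes that computation unnecessary.

\begin{corollary}[Total Social Welfare]
Consider an instance with demand (Q) and $p_{\min}>0$, and let $\rho=\max_i S_i/p_i$. Every equilibrium $\x$ and every $\y\in\Omega$ satisfy $W(\y)\le(2+\rho)W(\x)$.
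\end{corollary}

\begin{proof}
A minibus rider on route $i$ contributes at least $p_i$ and at most $p_i+S_i\le(1+\rho)p_i$. In particular, $P(\x)\le W(\x)$. A rider who does not gain from changing $x_i$ to $y_i$ contributes no more under $\y$ than under $\x$. Those who gain have mass at most $y_ir_i(x_i)$ by Proposition~\ref{prop:cover}. Hence, by \eqref{eq:wardrop},
\[
W(\y)\le W(\x)+(1+\rho)\sum_i y_i\pi_i(x_i)\le W(\x)+(1+\rho)P(\x)\le(2+\rho)W(\x).\qedhere
\]
\end{proof}

\subsection{Extension to Heterogeneous Riders}

\citet{JT26} propose studying unequal values of time and non-uniform desired arrival times. The next statement covers both. Here the existence of rider equilibria satisfying the tie rule is an assumption, which we do not prove.

\begin{corollary}[Heterogeneous Riders]
Let each route have a finite mass of riders, with minibus arrivals confined to a fixed bounded interval. Give each rider her own outside cost and, in place of \eqref{eq:cost}, her own minibus cost $c(t,w(t))$, where $c$ is non-decreasing in the wait. Neither the outside cost nor the function $c$ depends on driver supply. Suppose that a rider equilibrium satisfying (i)--(iii) exists at every positive supply, and define demand by (Q) using any selection of such equilibria. Then Theorem~\ref{thm:profit} holds, and Theorem~\ref{thm:throughput} holds if $p_{\min}>0$.
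\end{corollary}

\begin{proof}
The proof of Proposition~\ref{prop:cover} for (Q) uses \eqref{eq:cost} only to know that removing a wait cannot raise a rider's cost and that arrivals lie in a bounded interval. Both are assumed here. The two theorems then follow from \eqref{eq:wardrop} and \eqref{eq:cover} as before.
\end{proof}

\end{document}
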